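# Left-Inverse Approach to Moment Matching of MIMO Polynomial Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the main theorem of Huang and Astolfi on moment matching for multi-input, multi-output (MIMO) polynomial nonlinear systems. The signal generator has dimension $\sigma$, and its linearization $(U,S)$ is assumed observable, with spectrum on the imaginary axis. For every $n\ge\sigma-\operatorname{rank}U$, a model of order $n$ with Hurwitz linear part is constructed whose moment equals a prescribed one as a formal power series. The state equation can be taken linear. Alternatively, if the output matrix has full row rank, the output equation can be taken linear. All these models come from one formula, which uses a left inverse of the steady-state map and needs no rank assumption in higher degrees. The second method of the same authors, which can give smaller orders under assumptions on observability indices, is recovered by a separate short argument.

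**Keywords:** Model reduction, moment matching, polynomial nonlinear systems, reduced-order observer, inverse function theorem

## 1. Introduction

Large dynamical models are costly to simulate and to use in design, and model reduction replaces them by smaller ones that keep a chosen part of their behavior. In moment matching, that part is the steady-state response to the inputs produced by a signal generator. This paper concerns the existence of such models for MIMO polynomial nonlinear systems.

The time-domain formulation is due to Astolfi [1]. His models have the same order $\sigma$ as the generator and, for linear generators, include models with a linear state equation. Linear models of smaller order were studied in [2]. More recently, Park et al. [3] have justified representing nonlinear moments by formal power series, and have given matching models of order $\sigma$ in that setting.

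Huang and Astolfi [4] showed that, under rank assumptions, order $\sigma-m$ suffices for a system with $m$ inputs, at every degree of precision. Their main theorem [4, Theorem 4] also allows one of the two model equations to be linear. Its proof treats the linear part by a transfer-function factorization and a genericity argument. It then derives a Kronecker-product Sylvester equation for each degree, diagonalizes it, and solves it using a rank assumption and a binomial identity.

The proof given here rests on one observation. If the generator state can be recovered from the steady-state values of the model state and the input, then *every* function of the generator state is a function of those values. Both model equations can therefore be written down at once. The contributions are the following.

1. Theorems 4 and 5 of [4] (Method I) are proved by a single formula. It is assumed only that the linearized generator $(U,S)$ is observable with imaginary spectrum, and that $n\ge\sigma-\operatorname{rank}U$ (or $n\ge\sigma$ for a zero feedthrough matrix). Semisimplicity of $S$ and the higher-degree rank assumption of [4] are not needed.
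2. Theorems 6 and 7 of [4] (Method II) are reduced to a computation on one chain of integrators. The exact values of the observability indices assumed there are replaced by upper bounds.

The underlying ideas are borrowed from observer theory. The matching equations are those that define a functional observer of the generator; see Kravaris [5, Definition 5]. Lemma 2 below is the reduced-order observer of Luenberger and Gopinath [6, 7], and Lemma 3 extends the argument behind Luenberger's functional observer [6]. Inverting the steady-state map of a stable linear filter is the device of Kazantzis and Kravaris [8]. What is added here is their use to prove the theorems of [4]. No result of [4] enters the proofs.

Section 2 fixes the setting. Sections 3 and 4 prove the main theorem, and Section 5 treats Method II. Section 6 contains two examples, and Section 7 some closing remarks.

**Notation:** A *series* is a real, possibly vector-valued, formal power series without constant term. The symbol $O_l$ denotes a series with no terms of degree below $l$. The space of homogeneous polynomials of degree $l$ in $v\in\mathbb R^\sigma$ is $\mathcal P_l$. The Moore–Penrose inverse of $M$ is $M^\dagger$, and $\operatorname{col}$ stacks its arguments vertically.

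## 2. Preliminary

The signal generator and the model to be designed are

$$\dot v=s(v)=Sv+O_2,\qquad u=\mathbf u(v)=Uv+O_2, \tag{1}$$

$$\dot x=f(x,u)=Ax+Bu+O_2,\qquad y=h(x,u)=Cx+Du+O_2, \tag{2}$$

where $v\in\mathbb R^\sigma$, $u\in\mathbb R^m$, $x\in\mathbb R^n$ and $y\in\mathbb R^p$. Write

$$L\phi=\frac{\partial\phi}{\partial v}\,s(v),\qquad L_1\phi=\frac{\partial\phi}{\partial v}\,Sv .$$

The steady-state map of (2) is the series $\mathbf x(v)$ that solves

$$L\mathbf x=f(\mathbf x,\mathbf u). \tag{3}$$

**Assumption 1.** The spectrum of $S$ lies on the imaginary axis.

The following fact is standard (compare [3, Section 2]).

**Lemma 1.** *Let Assumption 1 hold and let $A$ be Hurwitz. Then (3) has exactly one solution. Its terms of degree at most $l$ are determined by the terms of (3) of degree at most $l$.*

*Proof.* Let $\xi\in\mathcal P_l^n$ be the part of $\mathbf x$ of degree $l$. In that degree, (3) reads $L_1\xi-A\xi=g$, where $g$ involves only lower-degree parts of $\mathbf x$. It therefore suffices to show that $L_1-A$ is injective, hence bijective, on $\mathcal P_l^n$. If $L_1\xi=A\xi$, then $e^{At}\xi(e^{-St}v)$ is constant in $t$. It tends to zero as $t\to\infty$, because $e^{-St}$ grows at most polynomially. Hence $\xi=0$. ∎

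The system to be reduced enters only through its moment $\mathbf y^{\rm o}(v)=Yv+O_2$, which may be any series with values in $\mathbb R^p$.

**Definition 1.** The *moment* of (2) is $\mathbf y=h(\mathbf x,\mathbf u)$, where $\mathbf x$ solves (3). The model *matches* $\mathbf y^{\rm o}$ *with precision of degree* $\kappa$ if $\mathbf y=\mathbf y^{\rm o}+O_{\kappa+1}$. For $\kappa=\infty$ this means $\mathbf y=\mathbf y^{\rm o}$.

The matrices $\mathbf X_l,\mathbf Y_l,\mathbf F_l,\mathbf H_l$ of [4] are the degree-$l$ coefficients of $\mathbf x,\mathbf y,f,h$. Thus Definition 1 is exactly the conclusion "$\mathbf Y_l=\mathbf Y_l^{\rm o}$ for $l\le\kappa$" of the theorems in [4].

## 3. Matching of the Linear Part

With $\mathbf x=Xv+O_2$, matching in degree one means

$$XS=AX+BU,\qquad Y=CX+DU. \tag{4}$$

Put $\Omega=\operatorname{col}(X,U)$.

**Assumption 2.** The pair $(U,S)$ is observable and $n\ge\sigma-\operatorname{rank}U$.

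**Remark 1.** Assumption 5 of [4] implies Assumption 2. It requires a certain product $\mathcal C\cdot\operatorname{col}(U,US,\dots,US^n)$ to have rank $\sigma$, which forces observability. That product has $n+m$ rows, and the last $m$ of them form the matrix $Ud(S)$ for a polynomial $d$. Hence $\sigma\le n+\operatorname{rank}U$.

**Lemma 2.** *Under Assumption 2, the equations (4) have a solution $(A,B,C,D,X)$ with $A$ Hurwitz and $\Omega$ injective. If $n\ge\sigma$, there is such a solution with $D=0$.*

*Proof.* The order can be raised by appending decoupled states $\dot x_i=-x_i$, so it suffices to treat the smallest $n$ in each claim.

Let $n=\sigma-\operatorname{rank}U$. Choose coordinates in which $\ker U=\mathbb R^n\times\{0\}$, and partition $S=(S_{ij})$ accordingly. The pair $(S_{21},S_{11})$ is observable, since an eigenvector $w$ of $S_{11}$ with $S_{21}w=0$ would give an eigenvector $(w,0)$ of $S$ annihilated by $U$. Choose $K$ so that $A=S_{11}-KS_{21}$ is Hurwitz, and let $X=[\,I\ \ {-K}\,]$. On $\ker U$, the map $X$ is injective and $XS-AX$ vanishes. Hence $\Omega$ is injective and $XS-AX=BU$ for some $B$. Take $[\,C\ \ D\,]=Y\Omega^\dagger$.

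For $n=\sigma$, follow [1]: choose $B$ so that $A=S-BU$ is Hurwitz, and take $X=I$, $C=Y$, $D=0$. ∎

## 4. Nonlinear Matching by a Left Inverse: Method I

We use the inverse function theorem for power series: a series $\Phi(v)=v+O_2$ has an inverse under composition, and the inverse converges near the origin if $\Phi$ does.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then (4) has a solution with $A\in\mathbb R^{n\times n}$ Hurwitz and $\Omega$ injective, and one may take $D=0$ if $n\ge\sigma$. For every such solution, there is a model with linear part $(A,B,C,D)$ that matches $\mathbf y^{\rm o}$ with precision of degree $\infty$. Any one of the following can be required in addition:*

1. *the steady-state map is an arbitrarily prescribed series $\mathbf x=Xv+O_2$;*
2. *the state equation is linear;*
3. *the output equation is linear, provided that $C$ has full row rank.*

*Proof.* The first assertion is Lemma 2. Let $\mathbf x=Xv+O_2$ be any series. Since $\Omega^\dagger\Omega=I$, the series $\Phi=\Omega^\dagger\operatorname{col}(\mathbf x,\mathbf u)$ equals $v+O_2$. Therefore

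$$\rho(x,u):=\Phi^{-1}\big(\Omega^\dagger\operatorname{col}(x,u)\big)\quad\text{satisfies}\quad\rho(\mathbf x(v),\mathbf u(v))=v. \tag{5}$$

By (4), both of the series

$$\alpha=L\mathbf x-A\mathbf x-B\mathbf u,\qquad \beta=\mathbf y^{\rm o}-C\mathbf x-D\mathbf u$$

are $O_2$. Hence the model

$$\boxed{\;f(x,u)=Ax+Bu+\alpha(\rho(x,u)),\qquad h(x,u)=Cx+Du+\beta(\rho(x,u))\;} \tag{6}$$

has linear part $(A,B,C,D)$. By (5), $f(\mathbf x,\mathbf u)=L\mathbf x$ and $h(\mathbf x,\mathbf u)=\mathbf y^{\rm o}$. So its steady-state map, which is unique by Lemma 1, is $\mathbf x$, and its moment is $\mathbf y^{\rm o}$. This proves 1).

For 2), let $\mathbf x$ be the solution of $L\mathbf x=A\mathbf x+B\mathbf u$ given by Lemma 1. Its linear part is $Xv$, by (4) and uniqueness in degree one. For this choice, $\alpha=0$.

For 3), let $\mathbf x=Xv+C^\dagger(\mathbf y^{\rm o}-CXv-D\mathbf u)$. The bracket is $O_2$ by (4), and $CC^\dagger=I$ gives $\beta=0$. ∎

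**Remark 2.** Truncating (6) at a finite degree $\kappa$ gives a polynomial model. By Lemma 1, truncation changes neither $\mathbf x$ nor $\mathbf y$ up to degree $\kappa$, and it keeps a linear equation linear. Assumptions 3 and 5 of [4] imply Assumptions 1 and 2. Theorem 1 therefore contains Theorems 4 and 5 of [4], with all three alternatives and for every $\kappa\le\infty$. The rank condition in Assumption 7 of [4] is not used.

**Remark 3.** If $s$, $\mathbf u$, $\mathbf y^{\rm o}$ and the chosen $\mathbf x$ converge near the origin, then so does (6), and the matching is an identity of analytic functions there. In case 3), convergence of $\mathbf x$ follows from that of $\mathbf u$ and $\mathbf y^{\rm o}$.

## 5. Nonlinear Matching by Chains of Integrators: Method II

If $n+m<\sigma$, then $\Omega$ has no left inverse. Method II fixes $(C,A)$ first and uses the dynamics to supply the missing functions of $v$. This section is independent of Theorem 1.

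### 5.1. Key Lemma

For a subspace $E\subseteq\mathcal P_l$, let $\mu(E)$ be the least $k$ such that

$$E+L_1E+\dots+L_1^{k-1}E=\mathcal P_l,$$

with $\mu(E)=\infty$ if there is none.

Let $q=\lfloor n/p\rfloor$. Call $(C,A)$ *regular* if it is observable and $\operatorname{col}(C,CA,\dots,CA^{q-1})$ has rank $pq$. The second condition is void when $q=0$.

Brunovský's normal form [9], in its dual version, states the following. If $(C,A)$ is observable and $\operatorname{rank}C=p$, then for some $K$, in suitable state and output coordinates, $(C,A-KC)$ is a direct sum of $p$ chains

$$y=x_1,\qquad \dot x_1=x_2,\quad\dots,\quad\dot x_{\nu-1}=x_\nu,\quad\dot x_\nu=0 .$$

These operations preserve the rank above, which equals the sum of $\min(\nu,q)$ over the chains. So for $q\ge1$, regularity means that all $p$ chains have length at least $q$. Regular pairs exist, since $n\ge pq$, and they are defined by maximal-rank conditions. Hence almost every pair is regular.

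**Lemma 3.** *Let $(C,A)$ be regular and let $E\subseteq\mathcal P_l$ satisfy $\mu(E)\le q+1$. For all $a\in\mathcal P_l^n$ and $b\in\mathcal P_l^p$, there is $\xi\in\mathcal P_l^n$ with*

$$L_1\xi-A\xi-a\in E^n,\qquad b-C\xi\in E^p. \tag{7}$$

*If $\mu(E)\le q$, one can also require $C\xi=b$.*

*Proof.* If $q=0$, then $E=\mathcal P_l$ and there is nothing to prove. Let $q\ge1$. The problem is unchanged by linear changes of state and output coordinates, and by replacing $(A,a)$ with $(A-KC,\,a+Kb)$. So it suffices to treat one chain, of length $\nu\ge q$. For $e_0,\dots,e_\nu\in E$, define

$$\xi_1=b+e_0,\qquad \xi_{i+1}=L_1\xi_i-a_i+e_i\quad(1\le i\le\nu).$$

Then $(\xi_1,\dots,\xi_\nu)$ satisfies (7) as soon as $\xi_{\nu+1}=0$. Now $\xi_{\nu+1}$ equals $\sum_{i=0}^{\nu}L_1^{\nu-i}e_i$ plus a term independent of the $e_i$. It can therefore be made zero when $\mu(E)\le\nu+1$, and with $e_0=0$ when $\mu(E)\le\nu$. ∎

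### 5.2. Matching with Precision of Degree $\kappa$

Let $E_1$ be the span of the entries of $Uv$. Once $X$ has been chosen, put

$$E_l=\{\phi(\Omega v):\ \phi\text{ a homogeneous polynomial of degree }l\text{ on }\mathbb R^{n+m}\},\qquad l\ge2 .$$

Write $\mu_l=\mu(E_l)$. Then $\mu_1$ is the observability index of $(U,S)$. In the monomial basis, $E_l$ is the row space of the matrix $\mathbf W_l$ of [4], and $L_1$ is right multiplication by the matrix $S_1^{\langle l\rangle}$ of [4]. So for $l\ge2$, $\mu_l$ is the observability index in Assumption 8 of [4].

**Theorem 2.** *Let Assumption 1 hold, and let $(C,A)$ be regular with $A$ Hurwitz.*

1. *If $\mu_1\le q+1$, then (4) has a solution $(B,D,X)$ for every $Y$. If $\mu_1\le q$, one can take $D=0$.*
2. *Fix a solution of (4). If $\mu_l\le q+1$ for $2\le l\le\kappa$, then some model with this linear part matches $\mathbf y^{\rm o}$ with precision of degree $\kappa$. If $\mu_l\le q$ for these $l$, its output equation can be taken linear.*

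*Proof.* For 1), apply Lemma 3 with $E=E_1$, $a=0$ and $b=Yv$, and write $\xi=Xv$.

For 2), start from $\mathbf x=Xv$ and the linear model. Suppose that, for some $2\le l\le\kappa$,

$$f(\mathbf x,\mathbf u)-L\mathbf x=a+O_{l+1},\qquad \mathbf y^{\rm o}-h(\mathbf x,\mathbf u)=b+O_{l+1}, \tag{8}$$

with $a$ and $b$ homogeneous of degree $l$. For $l=2$ this holds by (4). Lemma 3 gives $\xi,\phi,\psi$, all homogeneous of degree $l$, such that

$$L_1\xi-A\xi-a=\phi(\Omega v),\qquad b-C\xi=\psi(\Omega v),$$

with $\psi=0$ if $\mu_l\le q$. Add $\xi,\phi,\psi$ to $\mathbf x,f,h$, respectively. Up to $O_{l+1}$, the left-hand sides of (8) change by

$$A\xi+\phi(\Omega v)-L_1\xi=-a\qquad\text{and}\qquad -C\xi-\psi(\Omega v)=-b .$$

Thus (8) now holds with $l+1$ in place of $l$. After step $\kappa$, both left-hand sides are $O_{\kappa+1}$. By Lemma 1, $\mathbf x$ then agrees with the steady-state map up to degree $\kappa$, so the moment is $\mathbf y^{\rm o}+O_{\kappa+1}$. ∎

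### 5.3. The Order Bounds of Huang and Astolfi

Call a pair $(C,A)$ with $A$ Hurwitz *admissible* if (4) is solvable for every $Y$. This is the full-row-rank condition on the matrix $\Xi_1$ from which Method II of [4] starts. Assumption 8 of [4] involves $X$, and we read it as a condition on the linear part that this method produces. Put

$$r_l=\binom{\sigma+l-1}{l}\Big/\binom{n+m+l-1}{l}=\prod_{j=0}^{l-1}\frac{\sigma+j}{n+m+j}.$$

**Corollary 1** (Theorems 6 and 7 of [4]). *Let Assumption 1 hold, let $\mu_1=\lceil\sigma/m\rceil$ and $2\le\kappa<\infty$, and suppose that*

$$n\ge p\big(\max\{\lceil\sigma/m\rceil,\lceil r_\kappa\rceil\}-1\big). \tag{9}$$

*Then almost every $(C,A)$ with $A$ Hurwitz is admissible. Suppose further that some solution of (4) with $(C,A)$ admissible has $\mu_l=\lceil r_l\rceil$ for $2\le l\le\kappa$. Then a model of order $n$ with Hurwitz linear part matches $\mathbf y^{\rm o}$ with precision of degree $\kappa$.*

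*The same holds with $h(x,u)=Cx$, if the term $-1$ is deleted from (9) and $D=0$ is imposed in (4) throughout.*

*Proof.* The factors of $r_\kappa$ are either all at least one or all at most one, so $\lceil r_l\rceil\le\lceil r_\kappa\rceil$ for $l\le\kappa$. Hence (9) bounds the stated indices by $q+1$, or by $q$ in the case $D=0$. Theorem 2 now gives the first claim, and also the second if the given pair is regular.

If it is not regular, replace it by a nearby regular pair with $A$ Hurwitz. With $X$ determined by the first equation of (4), the linear map $(B,D)\mapsto CX+DU$ depends continuously on $(C,A)$ and is onto at the given pair. The same is true of $B\mapsto CX$ in the case $D=0$. So (4) has a nearby solution. The upper bounds on $\mu_l$ persist, because they are maximal-rank conditions on $X$, and Theorem 2 applies. ∎

**Remark 4.** In Theorem 7 of [4], the denominator of $r_\kappa$ is printed as $\binom{m+n+1-\kappa}{\kappa}$, apparently by misprint. Whenever the printed condition is meaningful, it implies the one used here.

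## 6. Examples

### 6.1. Method I

Take $\dot v_1=v_2$, $\dot v_2=-v_1$, $u=v_2$ and $\mathbf y^{\rm o}=v_1+v_2+v_1^2$. Lemma 2 with $K=-1$ gives $n=1$, $X=[\,1\ \ 1\,]$ and $(A,B,C,D)=(-1,2,1,0)$.

In case 2) of Theorem 1, $\mathbf x=v_1+v_2$ and $\rho=(x-u,\,u)$. Formula (6) becomes

$$\dot x=-x+2u,\qquad y=x+(x-u)^2 .$$

In case 3), $\mathbf x=\mathbf y^{\rm o}$ and $\alpha=v_1^2+2v_1v_2$. Here $\rho=(w,u)$ with $w=\tfrac12\big(\sqrt{1+4(x-u)}-1\big)$, and (6) becomes

$$\dot x=-x+2u+w^2+2wu,\qquad y=x .$$

Both models match $\mathbf y^{\rm o}$ exactly near the origin.

### 6.2. Method II

Suppose that $(U,S)$ is observable and $\operatorname{rank}\Omega=\sigma-1$. By observability, the span $Z$ of the entries of $\Omega v$ is not $L_1$-invariant. It therefore has a basis $z_1,\dots,z_{\sigma-1}$ with $\tau:=L_1z_1\notin Z$ and $L_1z_i\in Z$ for $i\ge2$.

Fix $l\ge2$, and let $G_j\subseteq\mathcal P_l$ consist of the polynomials of degree at most $j$ in $\tau$. Then $G_0=E_l$, and

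$$L_1\big(\tau^j\phi(z)\big)\equiv\tau^{j+1}\,\partial\phi/\partial z_1\pmod{G_j}.$$

Hence $G_j+L_1G_j=G_{j+1}$ for $j<l$, and so $\mu_l=l+1$.

The example in [4, Section 6.1.2] has $\sigma=5$, $m=n=2$ and $p=1$. For these dimensions, with $\Omega$ of full rank, $\mu_2=3$ while $\lceil r_2\rceil=2$, so Assumption 8 of [4] fails. Since $q+1=3$, Theorem 2 still gives matching with precision of degree two.

## 7. Conclusions and Future Works

For a generator whose linearization is observable with imaginary spectrum, formal moment matching at any order $n\ge\sigma-\operatorname{rank}U$ follows from a reduced-order observer and one use of the inverse function theorem. The three alternatives in the theorem of Huang and Astolfi are three choices of $\mathbf x$ in (6).

Below that order, Theorem 2 needs bounds on the indices $\mu_l$, which depend on the chosen linear part. Conditions on the generator and on $Y$ alone that guarantee these bounds would be a useful next step.
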